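\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Ordering Models using e-values:\\ a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majumdar and Chatterjee score a parametric model by its \emph{e-value}, the mean
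depth of its estimate in the sampling distribution of the full model estimate.
Their main theorem makes three assertions: inadequate models have vanishing
e-values and rank below adequate ones, nested adequate models are ranked by
parsimony, and all adequate models have the same limiting e-value. We show that
this theorem cannot be proved at its stated strength, except vacuously. On the
widest reading, no depth function meets its hypotheses. On readings under which
they can be met, the second and third assertions have counterexamples for every
depth.

We prove a corrected theorem from one limit formula and Pythagoras' theorem. It
contains the first assertion in full and gives the true limits. It yields the whole
ordering for the original e-values when the limiting scatter matrix is diagonal, a
condition that cannot be weakened for Gaussian limits and arbitrary depths. After a
classical adjustment of the submodel estimates, which needs no further model fit,
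it yields the ordering for every scatter matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

Best subset selection is expensive because $p$ features give rise to $2^p$
candidate models. \citet{MC22}, henceforth MC, propose to avoid this search. They
fit the full model once, set one coefficient at a time to zero, and keep a feature
when this lowers a score called the e-value. The justification is their
Theorem~5.1, according to which dropping a needed feature sends the score to zero
and dropping a superfluous one raises it.

In this paper we look for the simplest proof of that theorem. The direct approach
is to compute the limit of each e-value, and this takes only a few lines. However,
the resulting limits contradict two of the theorem's three assertions. So what we
prove is \emph{not the theorem as printed}. We prove a corrected version
(Theorem~\ref{thm:main}), and show that a correction is unavoidable
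(Propositions~\ref{prop:false} and~\ref{prop:axioms}). No result of MC is used in
the proofs.

\paragraph{How correlation changes the ordering}
Take the two-feature regression from the introduction of MC:
$y=X\theta_0+\epsilon$, with standard Gaussian errors and $\theta_0=(5,0)^T$.
Choose a design with
\[
X^TX=n\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
\]
The least squares estimate is $\hat\theta\sim\cN(\theta_0,(X^TX)^{-1})$, and the
Mahalanobis depth of a point $x$ in this law is
$[1+(x-\theta_0)^TX^TX(x-\theta_0)]^{-1}$. The e-value of the full model $\cM_*$ is
the mean depth of $\hat\theta$. That of the true model $\cM_0$ is the mean depth of
$(\hat\theta_1,0)^T$. With $Z_1,Z_2$ independent standard Gaussians,
\[
e_n(\cM_*)=\BE\frac1{1+Z_1^2+Z_2^2}\ge\frac13,
\qquad
e_n(\cM_0)=\BE\frac1{1+Z_1^2/(1-\rho^2)}\le\sqrt{\frac{\pi(1-\rho^2)}2}.
\]
The first bound is Jensen's inequality, and the second comes from bounding the
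Gaussian density by $(2\pi)^{-1/2}$. At $\rho=0.97$ the second bound is below
$0.31$. Hence the true model scores below the full model at every sample size, and
the null feature is selected. At $\rho=0$ the order is the desired one, but the two
e-values are different constants and have no common limit.

The example also shows the remedy. Setting a coordinate to zero is an orthogonal
projection in the Euclidean norm, whereas depth is governed by the Mahalanobis
norm. Projecting in the latter norm gives $(\hat\theta_1+\rho\hat\theta_2,0)^T$.
Its mean depth is $\BE(1+Z_1^2)^{-1}$, which exceeds $e_n(\cM_*)$ for every $\rho$.
Our general proof is this computation, carried out in the limit.

\section{Related work}\label{sec:related}

The closest work is MC itself. Its main theorem combines Theorems~4.1 and~4.3 of an
earlier preprint \citep{MC17}, and the limit assertions are restated by
\citet[Theorem~3.1]{MBMC18}. We know of no independent proof and no earlier
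correction. The argument in MC has four parts, and we keep two of its ideas: depth
in a spherical law decreases with the radius (part~1), and rescaling pushes an
inadequate model to infinity (part~3). The simplification is to rescale \emph{all}
models at the outset. One formula then gives every limit, and the ordering becomes
a pointwise inequality between two norms.

Our other ingredients come from three lines of work. The first is the theory of
data depth. The axioms are those of \citet{ZS00a}, and it is well known that an
affine invariant depth has ellipsoidal contours at an elliptical law
\citep{LS93,ZS00b}. The depth in Proposition~\ref{prop:axioms}(b) is a projection
depth in the sense of \citet{Zuo03}. The second is the approximation of submodel
fits from the full fit and its covariance matrix. The adjusted estimate below is
this classical device, used for model screening by \citet{LS78} and underlying the
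least squares approximation of \citet{WL07}. The third is the conflict between
equivariance and weak continuity. For instance, \citet{Dudley06} shows that a weakly
continuous multivariate scatter functional must vanish if it is equivariant under
all affine maps, singular ones included. Proposition~\ref{prop:axioms}(a) is in the
same spirit, and uses the standard robustness device of a small, distant
contamination.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of MC. The dimension $p$ is fixed, $\theta_0\in\BR^p$ is the
true parameter, $[\xi]$ is the law of $\xi$, and $\leadsto$ denotes weak
convergence. For a positive definite matrix $W$, put $\|x\|_W^2=x^TW^{-1}x$.

\paragraph{Models}
A model $\cM=(\cS,C)$ leaves the coordinates in $\cS\subseteq\{1,\dots,p\}$ free
and fixes the others at constants $C_j$. It determines the affine subspace
\[
\Theta_m=\{\theta\in\BR^p:\theta_j=C_j\text{ for all }j\notin\cS\},
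\]
which is a translate of $L_\cS=\{x:x_j=0\text{ for all }j\notin\cS\}$.

\begin{definition}
The model $\cM$ is \emph{adequate} if $\theta_0\in\Theta_m$, and \emph{inadequate}
otherwise. We write $(\cS,C)\prec(\cS',C')$ if $\cS\subsetneq\cS'$ and $C_j=C'_j$
for all $j\notin\cS'$.
\end{definition}

Let $\mathbb M_0$ be the class of models whose constants are all zero. It contains
the full model $\cM_*$, the models $\cM_{-j}$ that fix only coordinate $j$, and the
true model $\cM_0$, whose free set is $\cS_0=\supp(\theta_0)$.

\paragraph{Estimators}
The full model estimate $\hat\theta_*$ enters only through the two conditions that
MC impose in their Appendix~B.
\begin{enumerate}[nolistsep,leftmargin=3em]
\item[(A1)] For some $a_n\uparrow\infty$, we have
$T_n:=a_n(\hat\theta_*-\theta_0)\leadsto Y=V^{1/2}Z$. Here $V$ is positive definite,
and $Z$ has a density and a law invariant under orthogonal maps.
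\item[(A2)] There are positive definite matrices $V_n$, computed from the data,
with $V_n\to V$ in probability.
\end{enumerate}

\paragraph{Depth functions}
Let $\cG$ be a class of laws on $\BR^p$ that is closed under non-singular affine
maps and contains $[\hat\theta_*]$, $[Y]$ and the non-singular Gaussian laws. A
\emph{depth} is a map $D:\BR^p\times\cG\to[0,\infty)$ with the following properties
for all $G,G_n\in\cG$.
\begin{enumerate}[nolistsep,leftmargin=3em]
\item[(B1)] If $\xi\sim G$ and $A$ is non-singular, then
$D(Ax+b,[A\xi+b])=D(x,G)$.
\item[(B2)] For some $\delta>0$ and $\alpha\in(0,1)$ depending on $G$,
$|D(x,G)-D(y,G)|<\|x-y\|^\alpha$ when $0<\|x-y\|<\delta$.
\item[(B3)] If $G_n\leadsto G$, then $\sup_x|D(x,G_n)-D(x,G)|\to0$.
\item[(B4)] $D(x,G)\to0$ as $\|x\|\to\infty$.
\item[(B5)] If $G$ is centrally symmetric about $\mu$ and $x\ne0$, then
$t\mapsto D(\mu+tx,G)$ is strictly decreasing on $[0,\infty)$.
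\end{enumerate}
MC append to (B3) the convergence of mean depths. This follows from the above,
since $D(\cdot,G)$ is continuous and bounded by (B2) and (B4). They take $\cG$ to be
the ``non-degenerate'' laws, without defining the term. We return to this choice in
Proposition~\ref{prop:axioms}.

\section{The e-values framework}\label{sec:framework}

\subsection{Plug-in and adjusted e-values}

Given positive definite matrices $W_n$, define
\begin{equation}\label{eq:def}
\hat\theta_m=\argmin_{\theta\in\Theta_m}\|\theta-\hat\theta_*\|_{W_n},
\qquad
e_n(\cM)=\BE D(\hat\theta_m,[\hat\theta_*]).
\end{equation}
Explicitly, $\hat\theta_m$ equals $C$ outside $\cS$, and
\begin{equation}\label{eq:explicit}
\hat\theta_{m,\cS}=\hat\theta_{*,\cS}
-(W_n)_{\cS\cS^c}\{(W_n)_{\cS^c\cS^c}\}^{-1}(\hat\theta_{*,\cS^c}-C).
\end{equation}
We use two choices of $W_n$, and write $W$ for its limit.
\begin{itemize}[nolistsep]
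\item \emph{Plug-in e-values}: $W_n=W=I$. The coordinates outside $\cS$ are simply
overwritten. These are exactly the e-values of MC.
\item \emph{Adjusted e-values}: $W_n=V_n$ and $W=V$. By \eqref{eq:explicit}, these
also need only the full model fit.
\end{itemize}
Let $\Pi_\cS^W$ be the orthogonal projection onto $L_\cS$ for the norm
$\|\cdot\|_W$. Formula \eqref{eq:explicit} with $C=0$ shows that it is continuous in
$W$, and that it equals the coordinate projection $\Pi^I_\cS$ when $W$ is diagonal.

\subsection{The original statement}

Let $\cM_1\prec\dots\prec\cM_k$ be adequate and $\cM_{k+1},\dots,\cM_K$ inadequate.
Theorem~5.1 of MC asserts the following for plug-in e-values.
\begin{enumerate}[nolistsep,leftmargin=3em]
\item[(I)] $e_n(\cM_j)\to0$ for $j>k$, and $e_n(\cM_k)>\max_{j>k}e_n(\cM_j)$ for
large $n$.
\item[(II)] $e_n(\cM_1)>\dots>e_n(\cM_k)$ for large $n$.
\item[(III)] $e_n(\cM_i)\to\BE D(Y,[Y])<\infty$ for every $i\le k$.
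\end{enumerate}
The printed range in (III) is $i\le K$. The accompanying proof shows that $i\le k$
is meant, and that $Y$ is the limit in (A1).

\section{Theoretical results}\label{sec:theory}

Our main result finds the limit of every e-value, and reads the ordering off these
limits. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Assume (A1) and (B1)--(B5), and for adjusted e-values also (A2).
\begin{enumerate}[label=(\alph*),nolistsep]
\item For either kind of e-value, as $n\to\infty$,
\[
e_n(\cM)\to
\begin{cases}
\BE D(\Pi_\cS^WY,[Y])\in(0,\infty)&\text{if $\cM=(\cS,C)$ is adequate},\\
0&\text{if $\cM$ is inadequate}.
\end{cases}
\]
\item Use adjusted e-values, or use plug-in e-values and suppose $V$ is diagonal.
If $\cM_1\prec\dots\prec\cM_k$ are adequate and $\cM_{k+1},\dots,\cM_K$ are
inadequate, then for large $n$
\[
e_n(\cM_1)>\dots>e_n(\cM_k)>\max_{k<j\le K}e_n(\cM_j).
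\]
\end{enumerate}
\end{theorem}

Part (a) proves (I) with no added assumption. It also proves (III) for the full
model, and supplies the correct limit for the other adequate models. Part (b) gives
the two consequences for feature selection that MC state as Corollaries~5.2
and~5.3.

\begin{corollary}\label{cor:select}
In either case of Theorem~\ref{thm:main}(b), for large $n$ the true model $\cM_0$
is the unique maximizer of $e_n$ over $\mathbb M_0$, and
\begin{equation}\label{eq:rule}
\cS_0=\{j:e_n(\cM_{-j})<e_n(\cM_*)\}.
\end{equation}
\end{corollary}

\begin{remark}\label{rem:local}
The proof of Theorem~\ref{thm:main} uses (B2), (B4) and (B5) only at $[Y]$, and
(B3) only for the sequence $[T_n]\leadsto[Y]$. This covers Mahalanobis depth, which
violates (B3) in general, whenever the mean and covariance of $T_n$ converge to
those of $Y$. Indeed, the depth functions then converge uniformly on compact sets
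and vanish at infinity uniformly in $n$.
\end{remark}

Next we show that neither (II) nor (III) can be kept as stated.

\begin{proposition}\label{prop:false}
Let $p\ge2$, let $D$ be any depth, and use plug-in e-values.
\begin{enumerate}[label=(\alph*),nolistsep]
\item Under (A1), assertion (III) fails for the adequate model that fixes every
coordinate. If $V$ is diagonal, it fails for every adequate model other than
$\cM_*$.
\item There is a Gaussian linear regression satisfying (A1) and (A2), with
$\cS_0=\{1\}$, in which $e_n(\cM_0)<e_n(\cM_*)$ and $e_n(\cM_{-2})<e_n(\cM_*)$ for
all $n\ge p$. So (II) and \eqref{eq:rule} both fail.
\item Suppose (A1) holds with $Y\sim\cN(0,V)$, where $V$ is not diagonal. Then (II)
fails for some depth that is an increasing function of $D$, and some adequate pair
$\cM\prec\cM_*$.
\end{enumerate}
\end{proposition}

Thus, for a Gaussian limit, the plug-in ordering holds for all depths and all
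adequate chains \emph{exactly when $V$ is diagonal}. These counterexamples
presuppose that some depth exists, and that depends on the meaning of
``non-degenerate''.

\begin{proposition}\label{prop:axioms}
\leavevmode
\begin{enumerate}[label=(\alph*),nolistsep]
\item If $\cG$ contains every law that is not concentrated on a hyperplane, then no
map satisfies (B1)--(B5).
\item If every law in $\cG$ gives mass zero to every hyperplane, then some map
satisfies (B1)--(B5).
\end{enumerate}
\end{proposition}

On reading (a), the theorem of MC holds word for word, but only because its
hypotheses are contradictory. On reading (b), which covers the class of laws with a
density, it is false. By Remark~\ref{rem:local}, Theorem~\ref{thm:main} can be
applied without imposing the axioms on a whole class of laws.

Finally, for particular depths the unadjusted rule \eqref{eq:rule} tolerates
moderate correlation. Let $\kappa_j=V_{jj}(V^{-1})_{jj}$ be the variance inflation
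factor of coordinate $j$.

\begin{proposition}\label{prop:vif}
Let $p\ge2$, and assume the conditions of Theorem~\ref{thm:main}, or their weaker
form in Remark~\ref{rem:local}. Suppose $D(x,[Y])=h(\|x\|_V^2)$ with $h$ strictly
convex, as is the case for Mahalanobis depth. If $\kappa_j\le2$ for all
$j\notin\cS_0$, then plug-in e-values satisfy \eqref{eq:rule} for large $n$.
\end{proposition}

In the example of Section~\ref{sec:intro}, this condition is $\rho^2\le1/2$.

\section{Conclusion}

In the limit, the e-value of an adequate model is the mean of a decreasing function
of the length of a projected estimation error. When the projection is orthogonal in
the norm that defines this length, the ranking by parsimony follows at once. When
it is oblique, the ranking can be reversed. Adjusted e-values are always in the
first case, and they keep the single model fit that motivates the method.

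Our results concern population e-values in fixed dimension. We make no claim about
the experiments in MC, and we do not prove a bootstrap version of
Theorem~\ref{thm:main}. The proof of their bootstrap consistency result
(Theorem~5.4) starts from \eqref{eq:rule} for plug-in e-values, so it needs to be
revisited in view of Proposition~\ref{prop:false}(b).

\appendix
\section*{Appendix}
\section{Theoretical proofs}\label{app:proofs}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (B1), $D(x,[Y])=D(UV^{-1/2}x,[Z])$ for every orthogonal $U$. Hence
$D(x,[Y])=f(\|x\|_V)$ for a function $f$ that depends only on $D$ and $[Z]$. By
(B2), (B4) and (B5), $f$ is continuous and decreases strictly to $0$, so
$0<f\le f(0)$. Applying (B1) and then (B3),
\begin{equation}\label{eq:key}
e_n(\cM)=\BE D\bigl(a_n(\hat\theta_m-\theta_0),[T_n]\bigr)
=\BE f\bigl(\|a_n(\hat\theta_m-\theta_0)\|_V\bigr)+o(1).
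\end{equation}

\emph{Part (a).} If $\cM$ is inadequate, then $\Theta_m$ lies at
$\|\cdot\|_V$-distance $d>0$ from $\theta_0$, and the last expectation is at most
$f(a_nd)\to0$. If $\cM$ is adequate, then $\Theta_m=\theta_0+L_\cS$, so by Slutsky's
theorem
\[
a_n(\hat\theta_m-\theta_0)=\Pi_\cS^{W_n}T_n\leadsto\Pi_\cS^WY.
\]
As $f$ is bounded, continuous and positive,
$e_n(\cM)\to\BE f(\|\Pi^W_\cS Y\|_V)\in(0,\infty)$.

\emph{Part (b).} In both cases $\Pi_\cS^W=\Pi_\cS^V$ for all $\cS$. For
$\cS\subsetneq\cS'$, Pythagoras' theorem gives
\[
\|\Pi^V_{\cS'}Y\|_V^2=\|\Pi^V_\cS Y\|_V^2+\|(\Pi^V_{\cS'}-\Pi^V_\cS)Y\|_V^2.
\]
The last term is almost surely positive, because $\Pi^V_{\cS'}\ne\Pi^V_\cS$ and $Y$
has a density. So the limits in (a) decrease strictly along $\cM_1,\dots,\cM_k$.
They are positive, and the remaining limits are zero. These finitely many strict
inequalities between limits hold for $e_n$ once $n$ is large.
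\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Every other member $\cM$ of the finite class $\mathbb M_0$ is inadequate or
satisfies $\cM_0\prec\cM$. The model $\cM_{-j}$ is inadequate if $j\in\cS_0$, and
otherwise it is adequate with $\cM_{-j}\prec\cM_*$. Apply
Theorem~\ref{thm:main}(b) to each pair.
\end{proof}

\subsection{Proofs of auxiliary results}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. We keep the
function $f$ from its proof.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
\emph{Part (a).} For $\cS=\emptyset$ the limit is $f(0)$, whereas
$\BE D(Y,[Y])=\BE f(\|Z\|)<f(0)$. For diagonal $V$, the proof of
Theorem~\ref{thm:main}(b) shows that every adequate $\cM\prec\cM_*$ has a strictly
larger limit than $\cM_*$.

\emph{Part (b).} Let $V^{-1}$ be the identity matrix with its $(1,2)$ and $(2,1)$
entries changed to $\rho\in(0,1)$. Take $\theta_0=(5,0,\dots,0)^T$, a design with
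$X^TX=nV^{-1}$, standard Gaussian errors, and the least squares estimate. With
$a_n=\sqrt n$ we have $T_n\sim\cN(0,V)$ exactly. So (A1) and (A2) hold with
$Z\sim\cN(0,I)$ and $V_n=V$, there is no error term in \eqref{eq:key}, and $f$ does
not depend on $\rho$.

For $\cM\in\{\cM_0,\cM_{-2}\}$, the set $\cS$ contains $1$ but not $2$. Hence
$\|\Pi^I_\cS Y\|_V^2=\sum_{j\in\cS}Y_j^2\ge Y_1^2$. Since $V_{11}=1/(1-\rho^2)$,
\[
e_n(\cM)\le\BE f\bigl(|Z_1|/\sqrt{1-\rho^2}\bigr),
\qquad
e_n(\cM_*)=\BE f(\|Z\|)>0.
\]
By dominated convergence the first bound tends to $0$ as $\rho\uparrow1$. Any
$\rho$ close enough to $1$ therefore works for all $n\ge p$.

\emph{Part (c).} Some coordinate vector, say the $j$th, is not an eigenvector of
$V$. The $j$th columns of $V^{1/2}$ and $V^{-1/2}$ then have inner product $1$ and
are not parallel, so $\kappa_j>1$ by the Cauchy--Schwarz inequality. Let $\cM$ be
the adequate model with $\cS=\{j\}$. Then $\|\Pi^I_\cS Y\|_V^2=(V^{-1})_{jj}Y_j^2$
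has the law of $\kappa_jZ_1^2$. As $t\to\infty$,
\[
t^{-1}\log\BP(\kappa_jZ_1^2>t)\to-\frac1{2\kappa_j},
\qquad
t^{-1}\log\BP(\|Z\|^2>t)\to-\frac12.
\]
So there is an $r>0$ with
\begin{equation}\label{eq:tails}
\BP(\sqrt{\kappa_j}\,|Z_1|<r)<\BP(\|Z\|<r).
\end{equation}
For an integer $q\ge1$, put $\phi_q(t)=t^q/(t^q+f(r)^q)$. This function is
Lipschitz and strictly increasing on $[0,\infty)$, and $\phi_q(0)=0$. Hence
$\phi_q\circ D$ satisfies (B1)--(B5), with smaller $\alpha$ and $\delta$ in (B2).
By Theorem~\ref{thm:main}(a), the e-values of $\cM$ and $\cM_*$ for this depth tend
to $\BE\phi_q(f(\sqrt{\kappa_j}|Z_1|))$ and $\BE\phi_q(f(\|Z\|))$. As $q\to\infty$,
$\phi_q(f(t))$ tends to $1$ for $t<r$ and to $0$ for $t>r$, so these two limits
converge to the two sides of \eqref{eq:tails}. A large fixed $q$ thus gives
$e_n(\cM)<e_n(\cM_*)$ for all large $n$.
\end{proof}

\begin{remark}
The counterexamples correspond to two steps of the proof in MC. Part~1 there takes
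the image of $L_\cS$ under $x\mapsto\theta_0+V_n^{1/2}x/a_n$ to be $\Theta_m$, which
requires $V_n^{1/2}L_\cS=L_\cS$. Part~2 applies (B2) to $[\hat\theta_*-\theta_0]$ as
if $\alpha$ and $\delta$ did not depend on $n$. But this law has scale $1/a_n$,
which is also the order of the displacement $\hat\theta_m-\hat\theta_*$.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:axioms}]
\emph{Part (a).} Suppose $D$ is a depth, and fix $x\ne0$. Write
$\gamma_\sigma=\cN(0,\sigma^2I)$. For $0<\eta<1$ and $\sigma>0$, let
\[
G_{\eta,\sigma}=(1-\eta)\gamma_1+\eta\gamma_\sigma,
\qquad
H_{\eta,\sigma}=(1-\eta)\gamma_{1/\sigma}+\eta\gamma_1.
\]
As $\sigma\to\infty$, $H_{\eta,\sigma}\leadsto(1-\eta)\delta_0+\eta\gamma_1$, where
$\delta_0$ is the point mass at $0$. All these laws, including the limit, lie in
$\cG$. By (B1), followed by (B3) and (B2),
\[
D(x,G_{\eta,\sigma})-D(0,G_{\eta,\sigma})
=D(x/\sigma,H_{\eta,\sigma})-D(0,H_{\eta,\sigma})\to0
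\qquad(\sigma\to\infty).
\]
Choose $\sigma(\eta)$ so that this difference is below $\eta$ in absolute value. As
$\eta\to0$, $G_{\eta,\sigma(\eta)}\to\gamma_1$ in total variation. Now (B3) gives
$D(x,\gamma_1)=D(0,\gamma_1)$, which contradicts (B5).

\emph{Part (b).} For an atomless law on $\BR$ with quantile function $Q$, set
\[
\ell=2\int_{1/4}^{3/4}Q(t)\,dt,
\qquad
s=\int_{1/2}^{3/4}\{Q(t)-Q(1-t)\}\,dt.
\]
Since $Q$ is strictly increasing, $s>0$. A map $z\mapsto az+b$ with $a\ne0$ changes
$(\ell,s)$ to $(a\ell+b,|a|s)$. Both functionals are weakly continuous, because weak
convergence makes quantile functions converge almost everywhere, and by monotonicity
boundedly on $[1/4,3/4]$.

For $\xi\sim G\in\cG$ and $u\ne0$, the law of $u^T\xi$ is atomless. Denote its
functionals by $\ell_G(u)$ and $s_G(u)$, and define
\[
O_G(x)=\sup_{u\ne0}\frac{|u^Tx-\ell_G(u)|}{s_G(u)},
\qquad
D(x,G)=\frac1{1+O_G(x)}.
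\]
The substitution $u\mapsto A^Tu$ gives (B1). The ratio is unchanged by rescaling
$u$, so from now on we take $\|u\|=1$.

If $\xi_n\leadsto\xi$ and $u_n\to u$, then $u_n^T\xi_n\leadsto u^T\xi$. By
compactness of the sphere, it follows that $\ell_G$ and $s_G$ are continuous and
bounded, that $s_G$ is bounded away from $0$, and that $G_n\leadsto G$ implies
$\ell_{G_n}\to\ell_G$ and $s_{G_n}\to s_G$ uniformly. In particular $O_G$ is finite
and Lipschitz, which gives (B2) with $\alpha=1/2$. Taking $u=x/\|x\|$ gives (B4). If
$G$ is symmetric about $\mu$, then $\ell_G(u)=u^T\mu$, so $O_G(x)$ is a norm of
$x-\mu$. This gives (B5). Finally, if $G_n\leadsto G$, then
\[
\varepsilon_n:=\sup_{\|u\|=1}
\frac{|s_{G_n}(u)-s_G(u)|+|\ell_{G_n}(u)-\ell_G(u)|}{s_{G_n}(u)}\to0,
\]
and the triangle inequality gives $|O_{G_n}-O_G|\le\varepsilon_n(1+O_G)$. Hence
$|D(x,G_n)-D(x,G)|\le\varepsilon_n$ for all $x$, which is (B3).
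\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vif}]
Theorem~\ref{thm:main}(a) settles the indices $j\in\cS_0$. Let $j\notin\cS_0$, let
$\cS=\{1,\dots,p\}\setminus\{j\}$, and let $u,v$ be the $j$th columns of $V^{1/2}$
and $V^{-1/2}$. Then
\[
V^{-1/2}\Pi^I_\cS Y=Z-(u^TZ)v,\qquad u^Tv=1,\qquad\|u\|^2\|v\|^2=\kappa_j.
\]
Choose an orthonormal basis $b_1,\dots,b_p$ with $u=\|u\|b_1$ and
$\|u\|v=b_1+\sqrt{\kappa_j-1}\,b_2$. In this basis,
\[
\|\Pi^I_\cS Y\|_V^2
=\bigl\{(b_2-\sqrt{\kappa_j-1}\,b_1)^TZ\bigr\}^2+\sum_{i\ge3}(b_i^TZ)^2.
\]
By orthogonal invariance this has the law of $\kappa_jZ_1^2+R$, where
$R=\sum_{i\ge3}Z_i^2$. The function $h$ is decreasing and strictly convex, the law
of $Z$ is unchanged by swapping $Z_1$ and $Z_2$, and $Z_1^2\ne Z_2^2$ almost surely.
Therefore
\[
\BE h(\kappa_jZ_1^2+R)\ge\BE h(2Z_1^2+R)
=\BE\,\frac{h(2Z_1^2+R)+h(2Z_2^2+R)}2>\BE h(\|Z\|^2).
\]
By Theorem~\ref{thm:main}(a), the two ends are the limits of $e_n(\cM_{-j})$ and
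$e_n(\cM_*)$. So $j$ is not selected when $n$ is large.
\end{proof}

\end{document}
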